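# Coarse Answers to Adaptive Queries: The Lifetime of Linear $\ell_p$ Sketches with a Fixed Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hardt and Woodruff showed that a linear sketch with $r$ rows, read by a fixed estimator, cannot approximate an $\ell_p$ norm within a factor $B$ on $\mathrm{poly}(rB)$ adaptive queries. At constant accuracy the polynomial is now known to be quadratic. We determine it in high dimension for every $B$, up to logarithmic factors. We prove that: (i) for $0<p<2$, every sketch fails after $r^2\,\mathrm{polylog}(rB)$ queries, so even polynomially coarse answers give essentially no protection (Thm. 1); (ii) for $p=2$ and $2\le B\le r$, the optimal number of queries is $\Theta(r^2B)$ (Thms. 2 and 3); (iii) for $p=2$ and larger $B$, it is cubic in $r$. The main attacks replace random noise by a much shorter vector that the estimator accepts equally often. The matching Euclidean sketch is analysed through its Fisher information.

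## 1 Introduction

A linear sketch replaces $x\in\mathbb R^n$ by $Ax\in\mathbb R^r$, and a predictor then reads only $Ax$. Random sketches preserve the norms of exponentially many inputs chosen in advance. After deployment, however, inputs may depend on earlier predictions.

Hardt and Woodruff [1] proved that such feedback defeats every linear sketch, at every approximation factor $B$, within $\mathrm{poly}(rB)$ queries. Cohen and Stemmer [3] recently showed that the right number at constant accuracy is $\widetilde\Theta(r^2)$. We ask about the rest of the range:

> *How many adaptive queries can $r$ linear measurements withstand if the answers need only be correct within a factor $B$?*

We call this number the **lifetime** $T_p(r,n,B)$. It depends sharply on the norm.

| Norm | Range | Lifetime |
|---|---|---|
| $0<p<2$ | $n\ge (rB)^{C_p}$ | $r^2$, up to $\mathrm{polylog}(rB)$ |
| $p=2$ | $2\le B\le r$, $n\ge rB$ | $\Theta(r^2B)$ |
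| $p=2$ | $B\ge r$, $n\ge 2r$ | $r^3$, up to $\log^3(rB)$ |

For $p>2$ and large $n$, sketches are known to fail even without adaptivity (§4.5).

**Setting and scope.** We use the model of [1], with randomised estimators allowed. The matrix and estimator are arbitrary and are chosen once, as for a trained model served as a black box. The analyst sees one bit per query.

**Contributions.**

1. **Sparse preimages.** After a random power-law rescaling of its columns, *every* $r$-row matrix maps a typical Gaussian vector to the same point as some vector of $\ell_1$ norm $O(r\log n)$ (Lemma 3).

2. **A quadratic attack at every approximation factor.** For $p<2$ we reduce the dependence on $B$ from polynomial to polylogarithmic, with optimal exponent in $r$ (Thm. 1).

3. **The Euclidean lifetime.** For every $n\ge2r$, put $D=\max\{B,rB^2/n\}$. The lifetime is $\Theta(r^2D)$ when $D\le r$, and cubic up to logarithms thereafter (Thms. 2 and 3).

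**Limitations and outlook.** The two main attacks use the fact that the estimator is fixed. We do not claim them against responders that remember earlier sketches. Arithmetic is over the reals, and logarithmic factors are not optimised.

**Organisation.** Section 3 defines the model and the attack template. Sections 4.1–4.2 treat $p<2$, and Sections 4.3–4.4 treat $p=2$. Appendix A gives the cubic attack.

## 2 Related Work

**Attacks on linear sketches.** The attack of [1] learns the row space of $A$ from Gaussian queries. Ahmadian, Cohen and Stemmer [2] used $\widetilde O(r^2)$ signal-plus-noise queries, and a signed sum of their noise vectors, to defeat the estimator that is optimal for their query distribution. Our probes have the same form. The quadratic Euclidean attack of [3] defeats even history-dependent responders, and we claim no new attack at constant $B$.

**Defences.** Adding noise to the answers supports $\widetilde\Omega(r^2)$ queries [4, 5]. With stable projections [6], this covers all $0<p\le2$. Gribelyuk et al. [7] obtain robust streaming algorithms by leaving the linear-sketch model.

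**Sparse representations.** Lemma 3 resembles the $\ell_1$-quotient property of Gaussian matrices [8], but it holds for every matrix. Its proof uses leverage scores under uniform sampling, as in [9], and backward elimination, as in [10].

**Information and optimisation.** Lemma 2 is a Gaussian form of the fingerprinting identity [11] and of one-point gradient estimation [12]. Lemma 4 uses exponentiated gradient [13]. Our defence draws on bounded noise [14] and on information bounds for adaptive bias [15].

To our knowledge, the dependence of the lifetime on $B$ in the model of [1] was not previously determined for any $p\le2$. Theorem 1 cannot be obtained by running a Euclidean attack on a Euclidean section of $\ell_p$: Theorem 3 shows that no Euclidean attack remains quadratic as $B$ grows.

## 3 Adaptive-Query Framework

A *sketch* is a random pair $(A,\phi)$, drawn once, with $A\in\mathbb R^{r\times n}$ and $\phi:\mathbb R^r\to[-1,1]$ measurable. On query $x$ it uses fresh randomness to return a sign $b$ with mean $\phi(Ax)$. It *errs* if $b=+1$ and $\|x\|_p\le1$, or if $b=-1$ and $\|x\|_p\ge B$.

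The lifetime $T_p(r,n,B)$ is the largest $T$ for which some sketch, against every adaptive analyst, answers $T$ queries without error with probability at least $2/3$.

When analysing attacks we fix $(A,\phi)$, which the analyst does not know. The letter $h$ always denotes a fresh standard Gaussian vector.

**Lemma 1** (Confusable pair). *Suppose that, against every $(A,\phi)$, an analyst uses $T$ queries to produce random vectors $X_-,X_+$ with*
$$\Pr(\|X_-\|_p>1)\le\tfrac1{20},\qquad \Pr(\|X_+\|_p<B)\le\tfrac1{20},\qquad \mathbb E\phi(AX_+)\le\mathbb E\phi(AX_-)+\tfrac15 .$$
*Then $T_p(r,n,B)\le T$.*

*Proof.* Query one of the two vectors uniformly at random. The error probability is at least
$$\frac{1+\mathbb E\phi(AX_-)}4+\frac{1-\mathbb E\phi(AX_+)}4-\frac1{20}\ge\frac25>\frac13.\qquad\square$$

### 3.1 Probes

The analyst may multiply all its queries by a diagonal matrix $W$. Let $Q$ be the orthogonal projector onto $\ker(AW)$, let $P=I-Q$, and set
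$$\psi_\sigma(y)=\mathbb E_h\,\phi\big(AW(y+\sigma h)\big).$$
A *probe from $y$ to $y'$ at level $\sigma$* draws $w$ uniformly from $[0,1]$ and queries $W(y+w(y'-y)+\sigma h)$. On receiving $b$, it returns $g=bh$.

**Lemma 2** (Probe identity). *A probe satisfies*
$$\mathbb E\langle g,y'-y\rangle=\sigma\big(\psi_\sigma(y')-\psi_\sigma(y)\big),\qquad Qg\sim N(0,Q),\qquad \mathbb E\|Pg\|_2^2\le r .$$

*Proof.* Differentiating the Gaussian density gives $\sigma\nabla\psi_\sigma(y)=\mathbb E[\phi(AW(y+\sigma h))h]$. Integrating along the segment proves the first claim. The answer $b$ is independent of $Qh$, whose law is symmetric, and this proves the second. The third follows from $\|Pg\|_2=\|Ph\|_2$ and $\operatorname{rank}P\le r$. □

**Algorithm 1** Noise replacement

**Require:** level $\sigma_0$; number of stages $J$; tolerances $\varepsilon_j$.

1. Set $y_0=0$ and $\sigma_j=2^{-j/2}\sigma_0$.
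2. For $j=1,\dots,J$, draw a fresh $z_j\sim N(0,\sigma_j^2I)$. Use probes to find a short vector $c^{(j)}$ with
$$\mathbb E\psi_{\sigma_j}(y_{j-1}+c^{(j)})\ge\mathbb E\psi_{\sigma_j}(y_{j-1}+z_j)-\varepsilon_j,$$
and set $y_j=y_{j-1}+c^{(j)}$.
3. Return $X_-=W(y_J+\sigma_Jh)$.

Since $\sigma_{j-1}^2=2\sigma_j^2$, we have $\mathbb E\psi_{\sigma_j}(y_{j-1}+z_j)=\mathbb E\psi_{\sigma_{j-1}}(y_{j-1})$. Telescoping gives
$$\mathbb E\phi(AX_-)\ge\mathbb E\psi_{\sigma_0}(0)-\sum_j\varepsilon_j.\tag{1}$$
Lemmas 4 and 5 implement step 2 in the $\ell_1$ and $\ell_2$ geometries.

## 4 Theoretical Analysis

### 4.0 Notation and Standing Assumptions

Throughout, $B\ge2$ and $n\ge2r$. Unmarked norms are Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Constants are absolute, except in §§4.1–4.2, where they may depend on the stated exponents. We use four standard facts.

**F1 (Gaussian log-Sobolev inequality [16]).** Let $\mu$ have density proportional to $\mathcal L$ with respect to $N(0,I)$, where $\sqrt{\mathcal L}$ is bounded and Lipschitz. Then $\mathrm{KL}(\mu\|N(0,I))\le\frac12\mathbb E_\mu\|\nabla\log\mathcal L\|^2$.

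**F2 (Singular values [17]).** The singular values of a standard Gaussian $m\times k$ matrix lie within $\sqrt k+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$.

**F3 (Change of measure).** For every event $E$, $\ \mathbb P(E)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+1)/\log(1/\mathbb Q(E))$.

**F4 (Small balls).** For nonzero $\Sigma\succeq0$, $\Pr(h^\top\Sigma h\le\varepsilon\operatorname{tr}\Sigma)\le\sqrt{e\varepsilon}$. For every $\mu\in\mathbb R^m$, $\Pr(\|\mu+h\|\le0.55\sqrt m)\le e^{-m/5}$. Both are Chernoff bounds.

### 4.1 Sparse-Preimage Lemma

**Lemma 3** (Sparse preimage). *Let $\beta>1/2$, and let the diagonal of $W$ be a uniformly random permutation of $1^{-\beta},\dots,n^{-\beta}$. For every $A\in\mathbb R^{r\times n}$,*
$$\mathbb E\min\{\|u\|_1:AWu=AWh\}\le C_\beta\,r\log(2n).$$

*Proof.* Relabel the coordinates so that column $a_i$ has weight $i^{-\beta}$. The columns are then in uniformly random order. Put $K_i=\sum_{l\le i}a_la_l^\top$, and fix $\theta\in(0,1)$ with $\alpha:=1/(1-\theta)<2\beta$.

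We choose $u_n,u_{n-1},\dots,u_1$ in turn, maintaining
$$s_i:=\sum_{l>i}l^{-\beta}(h_l-u_l)a_l\in\operatorname{range}K_i .$$
This starts with $s_n=0$ and ends with $s_0=0$, which is the required equation.

At step $i$, define for $l\le i$
$$w_l=a_l^\top K_i^+s_i,\qquad \ell_l=a_l^\top K_i^+a_l,\qquad E_i=s_i^\top K_i^+s_i .$$
Then $w$ is the minimum-norm solution of $\sum_{l\le i}w_la_l=s_i$. Moreover $\|w\|^2=E_i$ and $\sum_{l\le i}\ell_l\le r$. There are two cases.

- If $\ell_i>\theta$, set $u_i=h_i+i^\beta w_i$. Then $s_{i-1}=\sum_{l<i}w_la_l$. The invariant holds, and $E_{i-1}\le E_i$.

- If $\ell_i\le\theta$, set $u_i=0$, so that $s_{i-1}=s_i+i^{-\beta}h_ia_i$. Since $\ell_i<1$, the matrices $K_{i-1}$ and $K_i$ have the same range, and the invariant holds. The Sherman–Morrison formula on that range gives
$$\mathbb E_{h_i}E_{i-1}=E_i+\frac{w_i^2+i^{-2\beta}\ell_i}{1-\ell_i}.$$

Condition on the columns and Gaussian coordinates in positions $l>i$. This fixes $K_i$ and $s_i$, and leaves $a_i$ uniform among the remaining $i$ columns. Hence
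$$\mathbb EE_{i-1}\le(1+\alpha/i)\,\mathbb EE_i+\alpha r\,i^{-2\beta-1}.$$
Put $C=\alpha/(2\beta-\alpha)$. If $\mathbb EE_i\le Cri^{-2\beta}$ and $i\ge2$, then
$$\mathbb EE_{i-1}\le Cri^{-2\beta}(1+2\beta/i)\le Cr(i-1)^{-2\beta}.$$
By downward induction, $\mathbb EE_i\le Cri^{-2\beta}$ for every $i\ge1$.

At most $r/\theta$ of the remaining columns have $\ell_l>\theta$. The same conditioning and Cauchy–Schwarz therefore give
$$\mathbb E|u_i|\le\frac1i\Big(\frac r\theta+i^\beta\sqrt{\frac r\theta\,\mathbb EE_i}\Big)\le\frac{C'r}{i}.$$
Summing over $i$ proves the lemma. □

### 4.2 Quadratic Lifetime for $p<2$

The analyst cannot compute the preimage in Lemma 3, because it does not know $A$. It can still compete with that preimage by online learning.

**Lemma 4** ($\ell_1$ steering). *Fix $W,y,z$ and $\sigma,R>0$. Using $N\ge\log(2n)$ probes, the analyst can produce $c$ with $\|c\|_1\le R\sigma$ and the following guarantee. If $AWu=AWz$ for some $u$ with $\|u\|_1\le R\sigma$, then*
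$$\mathbb E\psi_\sigma(y+c)\ge\psi_\sigma(y+z)-CR\sqrt{\log(2n)/N}.$$

*Proof.* Put $\eta=\sqrt{\log(2n)/N}\le1$. At step $t$, give each $e\in\{\pm e_1,\dots,\pm e_n\}$ the weight $\exp(\eta\sum_{s<t}\langle g_s,e\rangle)$. Let $\Phi_t$ be the logarithm of the total weight, and let $c_t$ be $R\sigma$ times the weighted mean of these vectors. Obtain $g_t$ by probing from $y+c_t$ to $y+z$ at level $\sigma$.

Given the past, each $|\langle g_t,e\rangle|$ is the absolute value of a standard Gaussian. The inequalities $\log x\le x-1$ and $e^x\le1+x+x^2e^{|x|}$ therefore imply
$$\mathbb E(\Phi_{t+1}-\Phi_t)\le\frac{\eta}{R\sigma}\mathbb E\langle g_t,c_t\rangle+C\eta^2.$$
Also $\Phi_1=\log(2n)$ and $\Phi_{N+1}\ge\frac{\eta}{R\sigma}\sum_t\langle g_t,u\rangle$. Thus
$$\sum_{t\le N}\mathbb E\langle g_t,u-c_t\rangle\le CR\sigma\sqrt{N\log(2n)}.$$
Since $u-z\in\ker(AW)$, Lemma 2 gives
$$\mathbb E\langle g_t,u-c_t\rangle=\mathbb E\langle g_t,z-c_t\rangle=\sigma\,\mathbb E[\psi_\sigma(y+z)-\psi_\sigma(y+c_t)].$$
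Return $c_t$ for a uniformly random $t\le N$. □

**Theorem 1** (Quadratic lifetime). *Let $0<p<2$ and $\nu>\max\{1,2p/(2-p)\}$. There are constants $C_1,C_2$, depending only on $p$ and $\nu$, such that for $n\ge C_1(rB)^\nu$,*
$$\widetilde\Omega(r^2)\le T_p(r,n,B)\le C_2\,r^2\log^8(rB).$$

*Proof.* **Step 1: The noise profile.** By ignoring coordinates, assume $n=\lceil C_1(rB)^\nu\rceil$. Choose $\kappa$ with
$$1/\nu<\kappa<\min\{1,\ 1/p-1/2\}.$$
Put $\beta=1/p-\kappa>1/2$, and draw $W$ as in Lemma 3.

We have $\|Wh\|_p\ge n^{-\beta}\|h\|_p$ and $\mathbb E\|Wh\|_p^p\le Cn^{\kappa p}$. So there are constants $c_3,C_3>0$ for which each of the bounds
$$\|Wh\|_p\ge c_3n^\kappa,\qquad \|Wh\|_p\le C_3n^\kappa\tag{2}$$
holds with probability at least $19/20$.

In contrast, every $y$ satisfies
$$\|Wy\|_p\le C\|y\|_1.\tag{3}$$
This is immediate for $p\ge1$. For $p<1$, Hölder's inequality gives $\|Wy\|_p^p\le\|y\|_1^p\big(\sum_ii^{-\beta p/(1-p)}\big)^{1-p}$, and the series converges because $\kappa<1$.

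Set $\sigma_0=B/(c_3n^\kappa)$ and $X_+=\sigma_0Wh$. By (2), $\|X_+\|_p\ge B$ with probability at least $19/20$. Also $\mathbb E\phi(AX_+)=\mathbb E\psi_{\sigma_0}(0)$.

**Step 2: Replacing the noise.** Choose $1\le J=O(\log B)$ so that $\sigma_JC_3n^\kappa\le2^{-1-1/p}$. Run Algorithm 1 using Lemma 4, with
$$R=20JC_\beta r\log(2n),\qquad N=\lceil C_4R^2J^2\log(2n)\rceil .$$
Each $z_j$ is independent of $W$. By Lemma 3 and Markov's inequality, it has a preimage of $\ell_1$ norm at most $R\sigma_j$, except with probability $1/(20J)$.

When the preimage exists, the stage loses at most $1/(10J)$, provided $C_4$ is large. Otherwise it loses at most $2$. We may therefore take $\varepsilon_j=1/(5J)$, and (1) gives
$$\mathbb E\phi(AX_-)\ge\mathbb E\phi(AX_+)-\tfrac15 .$$

**Step 3: The output is short.** We have $\|y_J\|_1\le R\sum_{j\ge1}\sigma_j\le3R\sigma_0$. By (3) and $\kappa>1/\nu$,
$$\|Wy_J\|_p\le\frac{CrB\log^2(2n)}{n^\kappa}\le\frac{C'rB}{n^{1/\nu}}\le2^{-1-1/p}$$
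when $C_1$ is large. Now use (2) and $\|x+x'\|_p\le2^{1/p}(\|x\|_p+\|x'\|_p)$. They give $\|X_-\|_p\le1$ with probability at least $19/20$.

Lemma 1 applies, and the number of queries is $JN=O(r^2J^5\log^3(2n))=O(r^2\log^8(rB))$.

**Step 4: The known lower bound.** Take independent symmetric $p$-stable entries [6]. For a row $a$, the probability $\Pr(|\langle a,x\rangle|>1)$ is a strictly increasing function of $\|x\|_p$. It therefore suffices to estimate this probability within a small constant depending on $p$.

By [4], given $r$ independent samples, empirical means with fresh additive noise answer $\widetilde\Omega(r^2)$ adaptive $[0,1]$-valued queries to any fixed accuracy, with probability at least $2/3$. Applied to the rows of $A$, this is a fixed randomised estimator. □

### 4.3 Euclidean Attack

In this subsection $W=I$. Recall that $D=\max\{B,rB^2/n\}$.

**Lemma 5** ($\ell_2$ steering). *Let $s\ge\sigma>0$ and $\gamma,\varepsilon\in(0,1]$. Let $z\sim N(0,s^2I)$, and let $y$ be any random vector, possibly depending on $z$. Using $N=\lceil(sr/(\gamma\sigma\varepsilon))^2\rceil$ probes, the analyst can produce $c$ with*
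$$\mathbb E\psi_\sigma(y+c)\ge\mathbb E\psi_\sigma(y+z)-\varepsilon,\qquad \|c\|_{L^2}\le\gamma s\sqrt n+4s\sqrt{r/\varepsilon}.$$
*Moreover, $Qc$ is independent of $z$ and is a mixture of centred spherical Gaussians on $\ker A$. The same conclusions are attainable with $-\psi_\sigma$ in place of $\psi_\sigma$.*

*Proof.* Put $\eta=\gamma s/\sqrt N$ and $c_1=0$. Set $c_{t+1}=c_t+\eta g_t$, where $g_t$ probes from $y+c_t$ to $y+z$ at level $\sigma$. Return $c_t$ for a uniformly random $t\le N$.

Write $e_t=\mathbb E\|P(z-c_t)\|^2$ and $\Delta_t=\mathbb E[\psi_\sigma(y+z)-\psi_\sigma(y+c_t)]$. Lemma 2 gives
$$e_1\le s^2r,\qquad e_{t+1}\le e_t-2\eta\sigma\Delta_t+\eta^2r .$$
Summing and using $e_{N+1}\ge0$,
$$\frac1N\sum_t\Delta_t\le\frac{sr}{\gamma\sigma\sqrt N}\le\varepsilon .$$
Since $\Delta_t\ge-2$, the same recursion gives $e_t\le2s^2r+4N\eta\sigma\le8s^2r/\varepsilon$. Hence $\|Pc\|_{L^2}\le4s\sqrt{r/\varepsilon}$.

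By Lemma 2, the vectors $Qg_t$ are independent $N(0,Q)$ vectors and are independent of $z$. This proves the claim about $Qc$ and gives $\|Qc\|_{L^2}\le\gamma s\sqrt n$. For the last statement, negate every answer. □

**Theorem 2** (Euclidean attack).
$$T_2(r,n,B)\le C\,r^2\min\{D,\ r\log^3(rB)\}.$$

*Proof.* The cubic bound is proved in Appendix A. For the other bound, we start from noise of intermediate length and move in both directions. Put $\tau^2=\min\{B,n/r\}\ge2$ and $\sigma_0=\delta\tau/\sqrt n$, where $\delta\le1$ is a small absolute constant.

**Step 1: A short vector accepted at least as often as the noise.** Run Algorithm 1 for $J=\lceil2\log_2\tau\rceil$ stages. At stage $j$, use Lemma 5 with
$$s=\sigma=\sigma_j,\qquad\gamma_j=2^{j/4}/\tau\le1,\qquad\varepsilon_j=2^{-j/8}/200 .$$
Since $\sum_j\varepsilon_j<1/10$, (1) gives $\mathbb E\phi(AX_-)\ge\psi_{\sigma_0}(0)-1/10$.

As $\tau\sqrt{r/n}\le1$, we have $\|c^{(j)}\|_{L^2}\le58\,\delta\,2^{-j/4}$. Also $\sigma_J\sqrt n\le\delta$. Thus $\|X_-\|_{L^2}\le C\delta$, and $\Pr(\|X_-\|>1)\le1/20$ for small $\delta$.

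Stage $j$ costs $O(r^2\tau^22^{-j/4})$ queries, so the total is $O(r^2B)$.

**Step 2: A long vector accepted at most as often as the noise.** Apply Lemma 5 to $-\psi_{\sigma_0}$ with
$$s=50B/\sqrt n,\qquad y=-z,\qquad\gamma=1,\qquad\varepsilon=1/10.$$
Set $X_+=c-z+\sigma_0h$. Then $\mathbb E\phi(AX_+)\le\psi_{\sigma_0}(0)+1/10$.

The vector $QX_+$ is a mixture of centred spherical Gaussians of variance at least $s^2$, in dimension at least $n/2$. By F4, $\Pr(\|X_+\|<B)\le\sqrt{2e/2500}<1/20$.

This step costs $O(r^2B^2/\tau^2)=O(r^2D)$ queries. Lemma 1 completes the proof. □

### 4.4 Two-Scale Euclidean Sketch

Let $m=\lfloor r/2\rfloor$, and let $A$ stack two independent standard Gaussian $m\times n$ matrices $G$ and $H$. Put
$$\lambda=\frac{\sqrt D}{30},\qquad F(x)=\frac{\|Hx\|+\lambda\|Gx\|}{\sqrt m}.$$
On query $x$, draw a fresh $\xi$ with density $\varphi(u)=20\cos^2(10\pi u)$ on $|u|\le1/20$. Answer $+1$ exactly when $e^\xi F(x)>0.85B$.

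Note that $\sqrt\varphi$ is bounded and Lipschitz. The score $-(\varphi'/\varphi)(\xi)$ has mean zero and variance $400\pi^2$.

**Theorem 3** (Euclidean defence). *For an absolute constant $c>0$, this sketch witnesses*
$$T_2(r,n,B)\ge T:=\lfloor c\,r^2\min\{D,r\}\rfloor .$$

By decreasing $c$, we may assume that $m$ is large and $T\le m^3$. By conditioning on its coins, we may assume that the analyst is deterministic.

**An enlarged transcript.** For the analysis only, maintain a subspace $Z$, initially zero, on which $G$ and $H$ have been disclosed. In round $t$, write $x_t=z_t+\rho_tv_t$, where $z_t\in Z$, $\rho_t\ge0$, and $v_t\perp Z$ is a unit vector if $\rho_t>0$.

1. If $\rho_t>0$, publish $\|Gx_t\|/(\rho_t\sqrt m)+\xi'_t$, with a fresh $\xi_t'\sim\varphi$. If this value is below $1/2$, disclose $Gv_t$ and then $Hv_t$, and add $v_t$ to $Z$.
2. If now $x_t\in Z$, publish the estimator's noise $\xi_t$. Otherwise publish $\log F(x_t)+\xi_t$.

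After round $T$, disclose $G$ and $H$ on an orthonormal basis of $Z^\perp$. The actual answers, and hence the queries, are functions of this transcript.

A disclosure in round $t$ implies $\|Gx_t\|\le0.55\rho_t\sqrt m$. Its absence implies $\|Gx_t\|\ge0.45\rho_t\sqrt m$.

Let $\mathbb P$ be the law of the transcript. For $X\in\{G,H\}$, define $\mathbb Q_X$ by generating the transcript entry by entry. Every disclosure of $X$ is a fresh standard Gaussian. Every other entry follows its conditional law under $\mathbb P$, extended arbitrarily to null histories. Under $\mathbb Q_X$, the matrix $X$ is the one assembled from its disclosures.

**Lemma 6** (Information bound). *For an absolute constant $C_0$,*
$$\mathrm{KL}(\mathbb P\|\mathbb Q_G)\le\frac{C_0T}{m},\qquad \mathrm{KL}(\mathbb P\|\mathbb Q_H)\le\frac{C_0T}{\lambda^2m}.$$

*Proof.* Apart from disclosures and pure noise, there are at most $2T$ entries. Index them by $s$, and write $v_s$ for the corresponding residual direction. Each has the form
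$$Y_s=f_s(Gv_s,Hv_s)+\xi_s,$$
where $f_s$ is determined by the earlier transcript.

In step 2, replacing $\|Gx_t\|$ by $\max\{\|Gx_t\|,0.4\rho_t\sqrt m\}$ changes no published value. After this replacement, every $f_s$ is $2.5/\sqrt m$-Lipschitz in its first argument and $2.5/(\lambda\sqrt m)$-Lipschitz in its second.

Given the transcript at any time, the undisclosed entries of $(G,H)$ have density proportional to
$$\mathcal L=\prod_{s\text{ so far}}\varphi\big(Y_s-f_s(Gv_s,Hv_s)\big)$$
with respect to the standard Gaussian. This follows by induction. A noisy entry multiplies the density by its likelihood. A disclosure fixes a block of Gaussian coordinates in an orthonormal basis determined by the transcript.

In particular, $f_s$ is almost surely differentiable at the true point. Let $d_s$ be its gradient there in the argument $Xv_s$, and put
$$S=-\sum_s\frac{\varphi'}{\varphi}(\xi_s)\,d_sv_s^\top ,$$
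where the sum runs over the whole interaction. Each $\xi_s$ is independent of $G$, $H$ and the past, so the summands are martingale differences. Therefore $\mathbb E\|S\|_F^2\le CT/m$ for $X=G$, and $\mathbb E\|S\|_F^2\le CT/(\lambda^2m)$ for $X=H$.

Consider a disclosure of $XU$, where $U$ is either one unit vector or the final basis. The gradient of the current $\log\mathcal L$ with respect to $XU$ is $SU$. Indeed, the earlier summands of $S$ give exactly this gradient, and every later $v_s$ is orthogonal to $U$.

Apply F1 conditionally on the transcript and all other undisclosed entries, and then use convexity of KL. This disclosure contributes at most the conditional expectation of $\frac12\|SU\|_F^2$ to the chain rule for $\mathrm{KL}(\mathbb P\|\mathbb Q_X)$. Entries other than disclosures of $X$ contribute zero. The blocks $U$ are mutually orthogonal, so the total is at most $\frac12\mathbb E\|S\|_F^2$. □

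*Proof of Theorem 3.* Let $k=\lfloor m/1000\rfloor$, and let $Z$ now denote the subspace after round $T$.

**Step 1: Few directions are disclosed.** Consider the event that at least $k$ rounds have a disclosure, and that the first $k$ of them all satisfy
$$\|Gz_t/\rho_t+Gv_t\|\le0.55\sqrt m .$$
Under $\mathbb P$, this is the event $\dim Z\ge k$. Under $\mathbb Q_G$, it has probability at most $e^{-mk/5}$ by F4. Hence F3 and Lemma 6 give, for small $c$,
$$\mathbb P(\dim Z\ge k)\le\frac{5(C_0T/m+1)}{mk}\le0.1 .$$

**Step 2: Distortion of the queries.** Suppose $\dim Z<k$ and fix $t$. The query $x_t$ lies in the span of at most $k$ orthonormal vectors: the directions added to $Z$, and the normalised component of $x_t$ in $Z^\perp$.

Each of these vectors is determined before its image is disclosed. Under $\mathbb Q_X$, their images, padded if necessary, therefore form a standard Gaussian $m\times k$ matrix. By F2,
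$$\mathbb Q_X\Big(\dim Z<k,\ \exists t:\ \big|\|Xx_t\|-\sqrt m\|x_t\|\big|>(\sqrt k+u)\|x_t\|\Big)\le2Te^{-u^2/2}.$$
Take $u=0.05\sqrt m$ for $H$ and $u=(0.05+\lambda)\sqrt m$ for $G$. Since $\log(2T)\le m/1600$, F3 bounds the corresponding $\mathbb P$-probabilities by
$$\frac{C_0T/(\lambda^2m)+1}{m/1600}\qquad\text{and}\qquad\frac{C_0T/m+1}{m/1600+\lambda^2m/2}.$$
Both are at most $0.05$ for small $c$, because $T\le900c\,r^2\lambda^2$. By F2, also $\|G\|_{\rm op}\le3\sqrt n$, except with probability $2e^{-n/2}$.

**Step 3: Correctness.** With probability at least $2/3$, every nonzero query satisfies
$$0.9\le\frac{F(x_t)}{\|x_t\|}\le1.1+\lambda\min\{1.1+\lambda,\ 6\sqrt{n/r}\}\le1.1+\frac B5\le0.8B .$$
For the middle step, use the first term of the minimum when $D=B$ and the second when $D=rB^2/n$. Since $0.8e^{1/20}<0.85<0.9e^{-1/20}$, every answer is correct. □

**Interpretation.** The term $\lambda\|Gx\|$ hides $H$ unless the query is nearly null for $G$. In $cr^3$ queries, the analyst finds only a low-dimensional space of such directions, and $H$ remains accurate on that space.

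### 4.5 Consequences for Other Norms

**Corollary 1.** *The upper bound of Theorem 1 holds for every norm containing an isometric copy of $\ell_p^n$, with $p<2$ and $n$ as in that theorem. Examples are the nuclear norm on $n\times n$ matrices and the earth-mover norm on a path with $n+1$ points.*

*Proof.* Restrict the sketch to the copy. Diagonal matrices give $\ell_1^n$ in the first example. In the second, the norm of a zero-sum vector is the $\ell_1$ norm of its partial sums. □

*Remark 1* (High dimension is necessary). For $p<2$ we have $\|x\|_2\le\|x\|_p\le n^{1/p-1/2}\|x\|_2$. If $B\ge r\,n^{1/p-1/2}$, Theorem 3 therefore gives a cubic lifetime for $\ell_p$. For $1\le p<2$, the exponent $2p/(2-p)$ in Theorem 1 consequently cannot be lowered.

*Remark 2* (The case $p>2$). The standard non-adaptive instance [18] suffices here. Take $X_-=\sigma h$ with $\sigma=c_pn^{-1/p}$, and $X_+=X_-+(B+1)e_i$ with $i$ uniform. Since $\mathbb E\|Pe_i\|^2\le r/n$, the mean answers differ by at most $(B+1)\sqrt{r/n}/\sigma$. Lemma 1 gives $T_p=0$ once $n^{1-2/p}\ge C_prB^2$.

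## 5 Discussion

**Why $p=2$ is different.** Lemma 3 needs weights that decay faster than $i^{-1/2}$. The weighted noise has polynomially large $\ell_p$ norm only if they decay more slowly than $i^{-1/p}$. Both conditions can be met exactly when $p<2$. Theorem 3 shows that the exception at $p=2$ is real.

**Why the Euclidean gain is linear.** In high dimension, moving the estimator's threshold by a factor $\tau$, in either direction, costs $O(r^2\tau^2)$ queries. Starting halfway across the gap on a logarithmic scale requires only $\tau=\sqrt B$. The two-scale sketch places its threshold at this midpoint.

**Where the fixed estimator is used.** Equation (1) identifies fresh noise with a random vector that is then held fixed over many probes. A responder with memory could recognise that vector and change its rule.

## 6 Conclusion

In the model of Hardt and Woodruff, the lifetime of a high-dimensional linear sketch is quadratic for every $0<p<2$, up to logarithmic factors in $rB$. For the Euclidean norm it grows linearly with the approximation factor until it becomes cubic. Among $\ell_p$ norms in high dimension, only the Euclidean norm allows accuracy to be traded for a polynomial gain in robustness.

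**Open problems.** (1) Determine the **logarithmic factors** in Theorem 1. (2) Find the lifetime for $p<2$ in **intermediate dimensions**, between Theorem 1 and Remark 1. (3) Decide whether **memory** lets an $\ell_1$ estimator exceed the quadratic bound.

## A Proofs of Theoretical Results

### A.1 The Cubic Bound in Theorem 2

Restrict to $d=r+1$ coordinates, and let $v$ be a unit vector in the kernel of the restricted matrix. Put $L=\log(C'dB^2)$ for a large constant $C'$, and $\eta=1/(20Ld^2)$.

Start with $K_1=I$. In round $t$, let $\Sigma=K_t^{-1}$, draw $u$ uniformly from $[0,L]$, and set
$$s=e^u/\operatorname{tr}\Sigma,\qquad V=I+s\Sigma,\qquad x=V^{1/2}h/\sqrt{40d}.$$
Query $x$, receive $b$, and update
$$K_{t+1}=K_t+\eta\Gamma,\qquad \Gamma=\tfrac{1+b}2\,s\,V^{-1/2}(hh^\top-I)V^{-1/2}.$$
Let $\Delta_t$ be the expected answer at $u=L$ minus the expected answer at $u=0$.

**(a) The determinant grows.** Since $\partial_uV=s\Sigma$, differentiating the Gaussian density in $u$ gives $\mathbb E\operatorname{tr}(\Sigma\Gamma)=\Delta_t/L$. Moreover,
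$$\Sigma^{1/2}\Gamma\Sigma^{1/2}=\tfrac{1+b}2M(hh^\top-I)M,\qquad 0\preceq M:=(s\Sigma V^{-1})^{1/2}\preceq I .$$
Hence $K_{t+1}\succeq(1-\eta)K_t\succ0$. Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, together with $\mathbb E\|hh^\top-I\|_F^2\le2d^2$. This gives
$$\mathbb E\log\det K_{t+1}\ge\mathbb E\log\det K_t+\eta\Delta_t/L-2\eta^2d^2.$$

**(b) The null direction limits the growth.** The Gaussian variable $h^\top V^{-1/2}v$ is independent of $Ax$, because $Av=0$. Thus $\mathbb Ev^\top\Gamma v=0$, and $\mathbb Ev^\top K_tv=1$ for all $t$.

Since $1/\operatorname{tr}\Sigma\le v^\top K_tv$, we obtain $\mathbb E\operatorname{tr}\Gamma\le d\,\mathbb Es\le de^L$. The AM–GM and Jensen inequalities give
$$\mathbb E\log\det K_{N+1}\le d\log(1+Ne^L).$$

Combining (a) and (b),
$$\frac1N\sum_{t\le N}\Delta_t\le\frac1{10}+\frac{20L^2d^3\log(1+Ne^L)}N\le\frac15$$
for $N=\lceil Cd^3L^3\rceil$.

Choose a uniformly random round, and let $X_-$ and $X_+$ be fresh draws of its query with $u=0$ and $u=L$. We have $\mathbb E\|X_-\|^2=(d+1)/(40d)\le1/20$, so $\Pr(\|X_-\|>1)\le1/20$. By F4, $\Pr(\|X_+\|<B)\le\sqrt{40e/C'}\le1/20$. Lemma 1 gives $T_2\le N=O(r^3\log^3(rB))$. □
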